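# Reference-Free Cell Type Deconvolution From Low-Rank Changes in Signatures Across Disease States

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene signatures of cell types change with disease, which is usually regarded as an obstacle to deconvolution. We show that these changes can replace references and marker genes. In our model, each of $K$ cell types moves within its own unknown low-dimensional space of expression programs, and no distribution is assumed for the proportions. Suppose that these spaces are linearly independent, that signatures and proportions are positive, and that each cell type has one response program with generic kinetics. With full-rank compositions in each state, the mRNA fractions are not identified from two states even with a complete healthy reference. With three states, one reference per cell type is necessary and sufficient. With four, no reference is needed. For arbitrary group sizes $n_t$, the decomposition is generically unique if $\sum_t\{\min(n_t,K)-1\}\ge 4K-3$, and generically not unique if this sum is at most $4K-5$. We also give results for higher ranks and shared programs. Finally, for well-conditioned balanced designs with a fixed number of states, at least as many genes as samples per state, and independent noise with gene-specific variances, a spectral estimator attains the minimax rate. When the kinetics are well separated and the low-rank model is exact, this is the rate attainable with all signatures known.

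**Keywords:** Cell-type deconvolution, Identifiability, Minimax rate, Non-negative matrix factorization, State-dependent signatures

## 1. Introduction

Bulk gene expression mixes the signatures of the cell types in a tissue, and deconvolution seeks the mixing proportions. The factorization is not unique in general, so every method needs further information. Reference-based methods take the signatures as given. Reference-free theory relies on marker genes, pure samples or sufficiently scattered factors (Donoho and Stodden, 2003; Gillis, 2020), or on distributional structure (Kanamori et al., 2026; Xu et al., 2026). The ARTdeConv method of Liu et al. combines a partial reference with population information, and its identifiability result requires a marker gene for every cell type.

All of these results fix the signatures up to scale. Liu et al. apply their Day 0 reference at all four time points of a vaccine study, note that signatures shift with disease, and leave deconvolution under such shifts as an open problem. The difficulty is that a change in composition can be traded for a change in signatures. Existing methods for state-specific expression avoid this by taking the proportions as input (Shen-Orr et al., 2010; Li et al., 2019; Wang et al., 2020) or by learning cell states from single-cell data (Lopez et al., 2022). Xie et al. (2022) settle identifiability when a complete reference is distorted by gene-specific factors common to all cell types.

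In this article, we address the problem of Liu et al. when the response of each cell type has low rank. Both the genes involved and the time course of the response are unknown. We determine which reference signatures are needed when the program spaces are independent and each state has full-rank compositions (Theorem 1). Generically, none is needed once every cell type responds and there are enough states. We then find how many samples are needed (Theorem 2), allow shared programs (Theorem 3), and obtain the minimax rate under regularity conditions (Theorem 4). To our knowledge, these are the first identifiability results for deconvolution in which both signatures and proportions are unknown and change between states. Tensor models (Kruskal, 1977; De Lathauwer, 2008) do not cover this setting, since they tie the coefficients of different slices together.

Our algebraic tools are classical. Cross-ratios are the continuous invariants of four subspaces (Gelfand and Ponomarev, 1972). Splitting a linear structure through its endomorphisms is an established technique (Chistov et al., 1997; Wilson, 2012), also under noise (Maehara and Murota, 2011; Chandra et al., 2024). Element-wise products of subspaces are studied in coding theory (Randriambololona, 2015). The reduction of deconvolution to these objects, the thresholds and the rates are our contribution.

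Section 2 gives the model, the algorithm and the identifiability results. Section 3 treats noise, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. Model

### 2.1. Notation

There are $m$ genes, $K\ge2$ cell types and $T$ states. A state may be a disease stage, a time point or a subject. State $t$ has $n_t\ge1$ samples, and $n=\sum_tn_t$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the element-wise product, and $f(y)=\mathbf 1^\top y/m$ for the mean of $y\in\mathbb R^m$. Subspaces are *independent* if their sum is direct. A property is *generic* if it holds outside a Lebesgue null set.

### 2.2. State-Dependent Tri-factor Model

We let each factor in the model of Liu et al. depend on the state:

$$Y_t=\Theta(t)\,\mathrm{diag}(s(t))\,P_t\,\mathrm{diag}(c_t)+E_t=\Theta(t)Q_t+E_t. \tag{1}$$

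The columns $\theta_1(t),\dots,\theta_K(t)$ of $\Theta(t)$ are non-negative signatures with mean one. The vector $s(t)$ holds the mRNA amounts, $P_t$ the cell proportions, and $E_t$ the noise. The library-size factors $c_t$ make the columns of $Q_t$ sum to one, so $Q=[Q_1\cdots Q_T]$ holds the mRNA fractions. With $\Theta=[\Theta(1)\cdots\Theta(T)]$, we call $(\Theta,Q)$ a *decomposition*.

Our target is $Q$. Cell proportions follow from it if $s$ is constant across states, $Q$ is positive, and the mean or median proportion of each cell type is known for some group of samples. Indeed, two candidates for $s$ give proportions related by $p'_{ki}=w_kp_{ki}/\sum_lw_lp_{li}$. Unless $w$ is constant, a cell type maximizing $w_k$ has $p'_{ki}>p_{ki}$ in every sample, which changes its mean and median. This is the usual uniqueness argument for matrix scaling (Sinkhorn, 1967).

Let $\Theta_k=[\theta_k(1)\cdots\theta_k(T)]$ have rank $d_k$, and put $D=\sum_kd_k$. Its column space $W_k\subset\mathbb R^m$ is the *program space* of cell type $k$. Its row space $C_k\subset\mathbb R^T$ describes the *kinetics* and contains $\mathbf 1$. We write $W=\sum_kW_k$ and $W_{-k}=\sum_{l\ne k}W_l$. The simplest responding case is $d_k=2$, or *one response program*:

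$$\theta_k(t)=a_k+g_k(t)\,b_k, \tag{2}$$

where $a_k$, $b_k$ and $g_k$ are all unknown. The response $b_k$ may involve every gene and need not be small.

### 2.3. Spectral Algorithm

Rescaling one cell type in all states preserves the row space of $\Theta$. When no other state-by-state transformation does so, these rescalings can be found by solving a linear system, and their eigenvectors are the cell types. Algorithm 1 implements this idea for $n_t=\nu\ge K$, given $K$ and $D$.

**Algorithm 1.**

1. Put $Y=[Y_1\cdots Y_T]$ and $\Gamma=Y^\top Y/(m\nu)$. Let $F_t$ hold the $K$ leading eigenvectors of the $t$-th diagonal block of $\Gamma$, and let $F=\mathrm{diag}(F_1,\dots,F_T)$.
2. Let $\hat\Phi$ be the orthogonal projector onto the $D$ leading eigenvectors of $F^\top\Gamma F$.
3. On matrices $X=\mathrm{diag}(X_1,\dots,X_T)$ with $K\times K$ blocks, define $\hat L(X)=(I-\hat\Phi)X\hat\Phi$. Let $\hat{\mathcal E}$ be spanned by the right singular vectors of $\hat L$ for its $K$ smallest singular values.
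4. Draw a standard Gaussian element $\hat X$ of $\hat{\mathcal E}$. Let $\hat\Pi_{kt}$ be the spectral projector of $\hat X_t$ for its $k$-th smallest eigenvalue.
5. Take $F_t\hat\Pi_{kt}F_t^\top\mathbf 1$, clipped to $[0,1]$, as row $k$ of $\hat Q_t$.

If some $\hat X_t$ lacks $K$ distinct real eigenvalues, the algorithm returns $1/K$ in every entry.

### 2.4. Model Identifiability

For the rest of Section 2 the data are noiseless. Let $S_k$ be the set of states, possibly empty, in which $\theta_k(t)$ is supplied as a reference. A *rival* is a decomposition $(\Theta',Q')$ that gives the same data, agrees with the references, and has $\sum_k\mathrm{rank}\,\Theta'_k\le D$. The decomposition is *unique* if every rival equals it after relabeling the cell types that have no reference.

**Assumption 1.** (i) $W_1,\dots,W_K$ are independent. (ii) Every $Q_t$ has rank $K$.

Part (i) is generic when $m\ge D$, and it allows different cell types to regulate the same genes. Part (ii) requires $n_t\ge K$. Both are relaxed in Section 2.5. Define

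$$H_{kl}=\{\lambda\in\mathbb R^T:\ \lambda\odot C_l\subset C_k\}.$$

These are the time courses along which cell type $l$ can be mixed into cell type $k$ without enlarging $C_k$.

**Theorem 1 (Which references are needed).** *Let Assumption 1 hold.*

*(a) Suppose that $H_{kk}=\mathbb R\mathbf 1$ for all $k$, and that for all $k\neq l$ no non-zero element of $H_{kl}$ vanishes on $S_k$. Then the decomposition is unique.*

*(b) Suppose that $\Theta$ and $Q$ are positive, and that for some $k\ne l$ a non-zero element of $H_{kl}$ vanishes on $S_k$. Then there is a continuum of rivals with different mRNA fractions.*

**Corollary 1.** *Let Assumption 1 hold, let $\Theta$ and $Q$ be positive, and let the $C_k$ be generic among $d_k$-dimensional subspaces containing $\mathbf 1$. The condition*

$$T-|S_k|\le d_l\,(T-d_k)\quad\text{for all }k\ne l \tag{3}$$

*is necessary for uniqueness, and it is sufficient if all $d_k<T$. In particular, if all $d_k=d\ge2$, the references needed are as follows.*

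| Number of states | References necessary and sufficient |
|---|---|
| $T=d$ | every cell type in every state |
| $T=d+1$ | every cell type in some state |
| $T\ge d+2$ | none |

For model (2) the conditions are explicit. We have $H_{kk}=\mathbb R\mathbf 1$ exactly when $g_k$ takes at least three values. We have $H_{kl}=0$ exactly when $\mathbf 1,g_k,g_l,g_k\odot g_l$ are linearly independent. For four states in which each $g_k$ takes distinct values, this says that $g_k$ and $g_l$ have different cross-ratios.

Two special cases are instructive. If all cell types share the same $g_k$, as in linear interaction models, then $\mathbf 1\in H_{kl}$ and each cell type needs a reference. If cell type $l$ does not respond at all, then $d_l=1$, and (3) demands references in $d_k$ states for every other cell type $k$. Thus identification comes from differences between responses.

### 2.5. Small Groups and Shared Programs

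We now drop Assumption 1(ii) and use no reference. The size of a design is measured by

$$M=\sum_{t=1}^T\{\min(n_t,K)-1\}.$$

**Theorem 2 (How many samples are needed).** *Let $T\ge d\ge2$. Fix independent $d$-dimensional spaces $W_k$, each containing a positive vector, and consider rivals with every rank at most $d$. The following hold for generic positive signatures $\theta_k(t)\in W_k$ and generic positive $Q$.*

*(a) If $(d-1)M<(K-1)d^2$, there is a continuum of rivals.*

*(b) If $(d-1)M>(K-1)d^2$, the decomposition is unique in each of three cases: $d=2$ with arbitrary $n_t$; all $n_t=2$; or all $n_t\ge K$.*

For one response program, the threshold is therefore $M=4(K-1)$ in every design. For instance, $4K-3$ subjects with two biopsies each generically identify all mRNA fractions and all subject-specific signatures, provided that the two biopsies share their signatures. The vaccine data analyzed by Liu et al. have $K=5$ and $M=4$, well below the threshold. By Corollary 1, five generic samples at each of the same four time points would suffice under (2).

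Cell types may also share programs, such as a common interferon response. The next assumption replaces independence.

**Assumption 2.** For every $k$, the space $W_k\cap W_{-k}$ consists of mean-zero vectors and has codimension at least two in $W_k$.

This holds if one adds to (2) any combination of shared mean-zero programs, with cell-type-specific coefficients, as long as the shared programs and all $a_k,b_k$ are linearly independent.

**Theorem 3 (Shared programs).** *Let Assumption 2 hold, and let each state have two samples $y_t,y'_t$. Suppose that the bivectors $y_t\wedge y'_t$ span $\sum_{k<l}W_k\wedge W_l$. Then, with probability one, a randomized procedure recovers $Q$ up to relabeling by linear algebra on matrices of polynomial size, without knowing $K$ or the $d_k$. The spanning condition holds for generic signatures $\theta_k(t)\in W_k$ and generic $Q$ once $T\ge\sum_{k<l}d_kd_l$.*

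The procedure, given in Supplement C, finds linear combinations of genes whose ratios are constant within each state. These act as virtual marker genes. The idea is related to the mutual linearity of true markers used by Zaitsev et al. (2019).

## 3. Convergence Analysis

We now bound the statistical error of Algorithm 1. Let $n_t=\nu$ with $K\le\nu\le m$. We allow the signatures to be only approximately of low rank:

$$Y_t=\{\Theta(t)+R(t)\}Q_t+E_t,\qquad \|R\|\le\zeta\sqrt m, \tag{4}$$

where $R=[R(1)\cdots R(T)]$ is an unknown remainder. Let $\Phi_k$ be the orthogonal projector onto $C_k$, and define

$$\gamma_{kl}=\min_{\|\lambda\|=1}\|(I-\Phi_k)\,\mathrm{diag}(\lambda)\,\Phi_l\|_F,$$

with the extra constraint $\lambda\perp\mathbf 1$ when $k=l$. The *separation* is $\gamma=\min_{k\ne l}\gamma_{kl}\le1$. It is positive exactly when $H_{kl}=0$ for all $k\ne l$. Fix $\kappa\ge3$.

**Assumption 3 ($\kappa$-regularity).** (i) $\Theta/\sqrt m$ has rank $D$, with non-zero singular values in $[1/\kappa,\kappa]$. (ii) The $K$-th singular value of each $Q_t/\sqrt\nu$ is at least $1/\kappa$. (iii) $\gamma_{kk}\ge1/\kappa$ for all $k$.

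**Assumption 4 (Noise).** The noise entries are independent and centered. Their variances depend only on the gene and are at most $\sigma^2$, where $\sigma\le\kappa$. Their fourth moments are at most $\kappa\sigma^4$.

Assumption 3 is a quantitative form of Assumption 1 and of $H_{kk}=\mathbb R\mathbf 1$. Assumption 4 allows variances that grow with a gene's mean expression. The loss $\ell(\hat Q,Q)$ is the minimum of $\|\hat Q-Q\|_F/\sqrt n$ over relabelings of the cell types. Put

$$\rho=\frac{\sigma}{\sqrt m}+\frac1\gamma\left(\frac{\sigma}{\sqrt{m\nu}}+\zeta\right).$$

**Theorem 4 (Minimax rate).** *Let $K\le\nu\le m$, and let $(\Theta,Q)$ be $\kappa$-regular with separation $\gamma>0$.*

*(a) Under Assumption 4, for each $\alpha>0$ there is $C=C(K,T,\kappa,\alpha)$ such that Algorithm 1 satisfies $\ell(\hat Q,Q)\le C\min(1,\rho)$ with probability at least $1-\alpha$. If the variances also depend on the sample, the bound holds with $\zeta+\sigma^2/\nu$ in place of $\zeta$.*

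*(b) Suppose also that the entries of $\Theta$ lie in $[1/\kappa,\kappa]$ and those of $Q$ are at least $1/\kappa$. Let the noise be independent $N(0,\sigma^2)$ with $0<\sigma\le\kappa$. There is $c=c(K,T,\kappa)>0$ such that every estimator has loss at least $c\min(1,\rho)$, with probability at least $1/3$, at some parameter of (4) that is $2\kappa$-regular, has the same ranks, and has separation at least $\gamma/2$.*

The proof shows that the term $\sigma/\sqrt m$ is unavoidable even when all signatures are known. Hence having no reference costs only a constant factor when $\nu\ge\gamma^{-2}$ and $\zeta\le\gamma\sigma/\sqrt m$. If $\zeta=0$ and $\kappa,\gamma$ are fixed, the estimator is consistent as $m\to\infty$ with only $K$ samples per state.

## 4. Discussion

Low-rank responses to disease carry information that static deconvolution has to obtain from references or markers. This affects study design. Under (2), with positive signatures and fractions, no number of cases and controls makes a healthy reference sufficient. Four states with distinct kinetics generically make it unnecessary.

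The results have limits. Without references, every cell type must respond, and naming the recovered cell types requires outside knowledge. Weak programs enlarge $\kappa$, and we have not tracked its effect on the constants. Theorem 2 leaves open the case of equality, as well as sufficiency for $d\ge3$ with other group sizes. Theorem 4 does not cover groups of fewer than $K$ samples. We report no numerical experiments, and how well real responses fit a low rank remains an empirical question.

## References

P. Chandra, A. Garg, N. Kayal, K. Mittal, and T. Sinha. Learning arithmetic formulas in the presence of noise. *ITCS*, 2024.

A. Chistov, G. Ivanyos, and M. Karpinski. Polynomial time algorithms for modules over finite dimensional algebras. *ISSAC*, 1997.

L. De Lathauwer. Decompositions of a higher-order tensor in block terms, Part II. *SIAM J. Matrix Anal. Appl.*, 30, 2008.

H. Derksen and J. Weyman. *An Introduction to Quiver Representations.* AMS, 2017.

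D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*, 2003.

I. M. Gelfand and V. A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloq. Math. Soc. János Bolyai*, 5, 1972.

N. Gillis. *Nonnegative Matrix Factorization.* SIAM, 2020.

T. Kanamori, Y. Hirose, and S. Yamamoto. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914, 2026.

J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 18, 1977.

Z. Li, Z. Wu, P. Jin, and H. Wu. Dissecting differential signals in high-throughput data from complex tissues. *Bioinformatics*, 35, 2019.

T. Liu, Q. Li, X. Zheng, and F. Zou. Adaptive regularized tri-factor non-negative matrix factorization for cell type deconvolution. Preprint.

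R. Lopez et al. DestVI identifies continuums of cell types in spatial transcriptomics data. *Nature Biotechnology*, 40, 2022.

T. Maehara and K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.*, 32, 2011.

H. Randriambololona. On products and powers of linear codes under componentwise multiplication. *Contemp. Math.*, 637, 2015.

S. S. Shen-Orr et al. Cell type-specific gene expression differences in complex tissues. *Nature Methods*, 7, 2010.

R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 74, 1967.

A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

J. Wang, B. Devlin, and K. Roeder. Using multiple measurements of tissue to estimate subject- and cell-type-specific gene expression. *Bioinformatics*, 36, 2020.

J. B. Wilson. Existence, algorithms, and asymptotics of direct product decompositions, I. *Groups Complex. Cryptol.*, 4, 2012.

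D. Xie, L. Gui, and J. Wang. Statistical inference for cell type deconvolution. arXiv:2202.06420, 2022.

D. Xu, L. Parkkonen, S. Magliacane, and A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330, 2026.

Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102, 2015.

K. Zaitsev, M. Bambouskova, A. Swain, and M. N. Artyomov. Complete deconvolution of cellular mixtures based on linearity of transcriptional signatures. *Nature Communications*, 10, 2019.

# Supplementary Material

Throughout, $V_t$ is the span of $\theta_1(t),\dots,\theta_K(t)$.

## A. Proofs of Theorem 1 and Corollary 1

### A.1. Proof of Theorem 1(a)

A *system* is a finite-dimensional vector space with $T$ distinguished subspaces. A *morphism* is a linear map sending each distinguished subspace into the corresponding one. We use the Krull–Schmidt theorem (see Derksen and Weyman, 2017): every system is a direct sum of indecomposable systems, whose isomorphism classes and multiplicities are unique.

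Let $\mathcal W_k=(W_k;\mathbb R\theta_k(1),\dots,\mathbb R\theta_k(T))$. By Assumption 1(i), the system $\mathcal W=(W;V_1,\dots,V_T)$ equals $\bigoplus_k\mathcal W_k$. A morphism $X:\mathcal W_k\to\mathcal W_l$ satisfies $X\Theta_k=\Theta_l\,\mathrm{diag}(\lambda)$ for some $\lambda$. Given $\lambda$, such an $X$ exists exactly when the rows of the right side lie in $C_k$, and it is then unique. So these morphisms correspond to the elements of $H_{kl}$. In particular, every endomorphism of $\mathcal W_k$ is a scalar, and $\mathcal W_k$ is indecomposable.

Consider a rival. Since $Y_t$ has rank $K$, the vectors $\theta'_k(t)$ form a basis of $V_t$. Hence $\sum_kW'_k=W$. This sum is direct because $\sum_k\dim W'_k\le D$. Thus $\mathcal W=\bigoplus_k\mathcal W'_k$ with $K$ non-zero summands. By Krull–Schmidt, the $\mathcal W'_k$ are indecomposable and are isomorphic to the $\mathcal W_k$ in some order.

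Suppose $t\in S_k$. The projections of the two direct sums give morphisms $\mathcal W_k\to\mathcal W'_k\to\mathcal W_k$. Their composite fixes $\theta_k(t)=\theta'_k(t)$ and is a scalar, so it is the identity. Therefore $\mathcal W_k$ is isomorphic to a summand of the indecomposable $\mathcal W'_k$, and $\mathcal W_k\cong\mathcal W'_k$. After relabeling the cell types without references, this holds for every $k$.

The embedding $\mathcal W_k\cong\mathcal W'_k\subset\mathcal W$ has components $\lambda_{kl}\in H_{kl}$, so

$$\theta'_k(t)\ \propto\ \sum_l\lambda_{kl}(t)\,\theta_l(t)\quad\text{for all }t.$$

For $l\neq k$, agreement with the references forces $\lambda_{kl}$ to vanish on $S_k$, so $\lambda_{kl}=0$. The normalization then gives $\Theta'=\Theta$. Since each $\Theta(t)$ has full column rank, $Q'=Q$. ∎

### A.2. Proof of Theorem 1(b)

For $\lambda\in\mathbb R^T$, small $\eta$, and each sample $i$ in state $t$, set

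$$\theta^*_k(t)=\frac{\theta_k(t)+\eta\lambda_t\theta_l(t)}{1+\eta\lambda_t},\qquad q^*_{ki}=(1+\eta\lambda_t)q_{ki},\qquad q^*_{li}=q_{li}-\eta\lambda_tq_{ki}, \tag{S.1}$$

and leave everything else unchanged. This preserves the data, both normalizations, and positivity. If $\lambda\in H_{kl}$, the rows of $\Theta_k+\eta\Theta_l\mathrm{diag}(\lambda)$ lie in $C_k$, so the rank does not increase. If $\lambda$ vanishes on $S_k$, the references are preserved. For $\lambda\ne0$, different values of $\eta$ give different fractions. ∎

### A.3. Proof of Corollary 1

The space $H_{kl}$ is the orthogonal complement of the products $u\odot v$ with $u\in C_k^\perp$ and $v\in C_l$. So no non-zero element vanishes on $S_k$ exactly when these products, restricted to the other $T-|S_k|$ coordinates, span the whole space. They span at most $d_l(T-d_k)$ dimensions, so (3) is necessary by Theorem 1(b).

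For sufficiency, take distinct numbers $x_1,\dots,x_T$. Let $C_l$ be spanned by the vectors $(x_t^j)_t$ with $0\le j<d_l$, and $C_k^\perp$ by the vectors $(x_t^{d_lj})_t$ with $0\le j<T-d_k$. This is possible with positive $x_t$. The products give all powers below $d_l(T-d_k)$, so under (3) they span, by the Vandermonde determinant.

Spanning is a Zariski-open condition on $(C_k,C_l)$. It is invariant under rescaling the coordinates of either space. It therefore holds for some pair of spaces containing vectors without zero entries, hence for some pair containing $\mathbf 1$, and hence for generic such pairs.

Finally, for generic $C_k$ any $d_k$ columns of $\Theta_k$ are linearly independent. If $d_k<T$, an endomorphism of $\mathcal W_k$ has $d_k+1$ eigenvectors in general position and is a scalar. Thus $H_{kk}=\mathbb R\mathbf 1$, and Theorem 1(a) applies. ∎

## B. Proof of Theorem 2

### B.1. Non-uniqueness

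We may assume $n_t\le K$, so that $M=n-T$. Indeed, a nearby decomposition that fits $K$ independent samples of state $t$ has the same $V_t$. It then fits the remaining samples with nearby coefficients, which are positive and sum to one.

Fix $W$. Consider the manifold whose points consist of a splitting $W=\bigoplus_kW_k$ into $d$-dimensional spaces on which $f\neq0$, vectors $\theta_k(t)\in W_k$ of mean one, and a matrix $Q$ with unit column sums. Its dimension is

$$K(K-1)d^2+TK(d-1)+n(K-1).$$

The data lie in an affine space of dimension $n(Kd-1)$. The first dimension exceeds the second by $K\{(K-1)d^2-(d-1)M\}>0$.

The automorphisms of $W$ that preserve $f$ act transitively on splittings, and the map from parameters to data is equivariant. For a fixed splitting, its differential is polynomial in the remaining parameters. So for every splitting the differential has maximal rank at generic $(\Theta,Q)$. By the constant rank theorem, the fiber through such a point has positive dimension. Nearby points of the fiber are positive. They give distinct decompositions, because $T\ge d$ and the signatures generically span each $W_k$. This proves (a).

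### B.2. A Reduction for Uniqueness

If all $n_t\ge K$, the hypothesis of (b) gives $T\ge d+2$, and Corollary 1 applies. We treat the other two cases.

The data generically span $W$. To see this, keep $\min(n_t,K)$ samples per state, which gives $M+T>Kd$ samples. Make them pure, assigning the cell types cyclically. Each cell type then appears in at least $d$ different states. So some $Kd\times Kd$ minor of the data is a non-zero polynomial in the parameters.

Let $U_t$ be the span of the samples in state $t$. Call a $d$-dimensional subspace $A$ of the dual space $W^*$ a *solution* if its restriction to every $U_t$ has rank at most one. The annihilator $A_k$ of $W_{-k}$ is a solution.

Since the data span $W$, any rival has $W=\bigoplus_kW'_k$ with $\dim W'_k=d$. Its $K$ annihilators are distinct solutions. If $A_1,\dots,A_K$ are the only solutions, then $W'_k=W_k$ after relabeling. Projecting a sample onto $W_k$ gives $q'_{ki}\theta'_k(t)=q_{ki}\theta_k(t)$, and applying $f$ yields uniqueness.

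It remains to show that generically there is no other solution. We split the set of pairs consisting of another solution and the parameters into finitely many semialgebraic pieces. We show that each piece has smaller dimension than the parameter space, so its projection is a null set. Rescaling a sample does not change $U_t$, so we drop the unit-sum constraint on $Q$.

### B.3. One Response Program

Let $d=2$, so that $M>4(K-1)$. Fix generic signatures. For each cell type they are distinct, and for any four states the $K$ cross-ratios are distinct. For a plane $A\subset W^*$, let $J$ be the set of states in which $A$ has rank at most one on $V_t$. Equivalently, $A$ meets the $K$-dimensional annihilator $V_t^\perp$ non-trivially.

We claim that the planes with a given $J$ form a set of dimension at most $(4-|J|)(K-1)$ if $|J|\le3$, and that $|J|\ge4$ forces $A=A_k$ for some $k$.

- If $|J|=0$, the bound is the dimension of the Grassmannian.
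- If $|J|=1$, choosing a line in $V_t^\perp$ and extending it to a plane takes $(K-1)+(2K-2)$ parameters.
- If $|J|=2$, the two annihilators meet only in zero. So $A$ is spanned by one line from each, which takes $2(K-1)$ parameters.
- If $|J|\ge3$, choose coordinates $(x_k,z_k)$ on each $W_k$ in which the signatures of three states in $J$ are proportional to $(1,0)$, $(0,1)$ and $(1,1)$. The first two states show that $A$ is spanned by $\sum_ku_kz_k$ and $\sum_kv_kx_k$ for non-zero $u,v\in\mathbb R^K$. The third forces $u\parallel v$, leaving $K-1$ parameters.
- In a fourth state the signatures are proportional to $(1,c_k)$, with distinct $c_k$. Rank at most one means $u\parallel u\odot c$. So $u$ has one non-zero entry, and $A=A_k$.

For $t\notin J$, a basis of $A$ evaluated on the signatures gives a $2\times K$ matrix $B_t$ of rank two. A solution must have $\mathrm{rank}(B_tQ_t)\le1$. Since $Q_t\mapsto B_tQ_t$ is onto, this condition has codimension $n_t-1$. Conditions for different states involve different variables, so their total codimension is

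$$\sum_{t\notin J}(n_t-1)\ \ge\ M-|J|(K-1)\ >\ (4-|J|)(K-1).$$

This exceeds the dimension of the set of planes, as required.

### B.4. Two Samples per State

Here $T(d-1)>(K-1)d^2$. Write the samples of state $t$ as $y_t$ and $\tau_ty_t$, where $\tau_t$ acts on $W_k$ as the ratio $\tau_{kt}$ of the two fractions of cell type $k$. The pairs $(y_t,\tau_t)$ are coordinates on the parameter space. Fix each $\tau_t$ with distinct entries, and let the $y_t$ vary.

Let $A$ differ from every $A_k$. Put

$$b_k=\dim(A\cap A_k)<d,\qquad h_k=(K-2)d+b_k.$$

If $A$ is a solution, then for each $t$ it annihilates $(u+v\tau_t)y_t$ for some $(u,v)\ne0$. This can happen in two ways.

*Kind 0.* The map $u+v\tau_t$ is invertible. For fixed $(u:v)$ the condition on $y_t$ has codimension $d$. Letting $(u:v)$ vary leaves codimension at least $d-1$.

*Kind $k$.* The space $A$ annihilates $z_{kt}=(\tau_t-\tau_{kt}I)y_t$. This vector ranges over all of $W_{-k}$, on which $A$ has rank $d-b_k$. The codimension is $d-b_k$.

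Assign one valid kind to each state, and let $j_k$ be the number of states of kind $k$. Outside a null set, any $(K-1)d$ of the vectors $z_{k1},\dots,z_{kT}$ are linearly independent. The part of $W_{-k}$ annihilated by $A$ has dimension $h_k<(K-1)d$. Hence $j_k\le h_k$, and the total codimension is at least

$$T(d-1)-\sum_kj_k(b_k-1)\ \ge\ T(d-1)-\sum_kb_kh_k. \tag{S.2}$$

To count the spaces $A$ with given $b_1,\dots,b_K$, first choose each $A\cap A_k$ and then extend their direct sum to $A$. The number of parameters is at most

$$\sum_kb_k(d-b_k)+\Big(d-\sum_kb_k\Big)(K-1)d=(K-1)d^2-\sum_kb_kh_k.$$

This is strictly less than (S.2), which completes the proof. ∎

## C. Proof of Theorem 3

Put $Z=\sum_k(W_k\cap W_{-k})$. This space is contained in every $W_{-k}$. If $\sum_kw_k\in Z$ with $w_k\in W_k$, then each $w_k$ lies in $W_{-k}$ and hence in $Z$. So $\bar W=W/Z$ is the direct sum of the images $\bar W_k\cong W_k/(W_k\cap W_{-k})$. By Assumption 2, $\dim\bar W_k\ge2$ and $f$ descends to $\bar W$. The procedure has three steps.

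*Step 1: compute the span of the samples.* Each non-zero $w\in W_k$ is a factor of a non-zero bivector in $W_k\wedge W_l$. By the spanning condition, the span of the samples is therefore $W$.

*Step 2: compute the space $\mathcal A$ of alternating forms $\omega$ on $W$ with $\omega(y_t,y'_t)=0$ for all $t$.* By the spanning condition, these are exactly the forms with $\omega(W_k,W_l)=0$ for $k\ne l$. A vector in $W_k\cap W_{-k}$ pairs to zero with $W_{-k}$ and with $W_k$, so it lies in the radical of each such form. Thus $\mathcal A$ consists of all block-diagonal alternating forms on $\bigoplus_k\bar W_k$. Every block has dimension at least two, so the common radical of $\mathcal A$ is exactly $Z$. We can therefore compute $\bar W$.

*Step 3: compute all linear maps $X$ on $\bar W$ with $\omega(Xu,v)=\omega(u,Xv)$ for all $\omega\in\mathcal A$ and all $u,v$.* Take $u\in\bar W_l$ and $\omega$ supported on a block $k\ne l$. Then $\omega(Xu,\cdot)=0$, so $Xu$ has no component in $\bar W_k$. For $u\in\bar W_k$, taking $v=u$ gives $\omega(Xu,u)=0$ for all $\omega$, so $Xu\parallel u$. Hence $X$ is a scalar on each block, and every such map qualifies.

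A Gaussian element of this space almost surely has $K$ distinct eigenvalues. Its spectral projectors are then the projections $\Pi_k$ onto the blocks. For a sample with image $\bar y_i\in\bar W$, we obtain $q_{ki}=f(\Pi_k\bar y_i)$.

For the last claim, let $\mathcal B=\sum_{k<l}W_k\wedge W_l$ and note that

$$y_t\wedge y_t'=\sum_{k<l}(q_kq'_l-q_lq'_k)\,\theta_k(t)\wedge\theta_l(t)\in\mathcal B.$$

Suppose that a linear functional on $\mathcal B$ vanishes on this expression for a set of parameters of positive measure. The resulting polynomial vanishes identically. Taking pure samples shows that the functional vanishes on every $W_k\wedge W_l$. So each new generic state enlarges the span until it equals $\mathcal B$, and $\dim\mathcal B\le\sum_{k<l}d_kd_l$. ∎

## D. Proof of Theorem 4

Put $\varepsilon=\sigma/\sqrt m$ and $\delta=\varepsilon/\sqrt\nu+\zeta$, so that $\rho=\varepsilon+\delta/\gamma$. The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $K,T,\kappa$ and, in D.1, on $\alpha$.

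### D.1. The Upper Bound

The loss is bounded, so we may assume that $\rho$ is below a small constant. We use the following form of the Davis–Kahan theorem (Yu et al., 2015). If the $r$-th and $(r+1)$-th eigenvalues of a symmetric matrix differ by $g$, then a symmetric perturbation $\Delta$ moves an orthonormal basis of the leading $r$-dimensional eigenspace by at most $2^{3/2}\sqrt r\|\Delta\|/g$, up to an orthogonal change of basis.

Index $\mathbb R^{KT}$ by pairs $(k,t)$. Since $\Theta$ has rank $D$, its row space is $\mathcal C=\bigoplus_kC_k$. The projector $\Phi$ onto $\mathcal C$ acts as $\Phi_k$ on cell type $k$. As $\mathbf 1\in C_k$, we have $(\Phi_k)_{tt}\ge1/T$. Consequently $\|\Theta(t)z\|\ge\sqrt m\,\|z\|/(\kappa\sqrt T)$ for all $z\in\mathbb R^K$.

*Step 1: noise.* Let $\mathbf Q=\mathrm{diag}(Q_1,\dots,Q_T)$, $S=(\Theta+R)\mathbf Q$ and $E=[E_1\cdots E_T]$. Then $\|S\|_F^2\lesssim m\nu$. Since variances depend only on the gene, $\Gamma=S^\top S/(m\nu)+vI+\Delta$ for a scalar $v$, where

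$$m\nu\,\Delta=S^\top E+E^\top S+E^\top E-\mathbb E(E^\top E).$$

For a fixed $n\times r$ matrix $U$ with orthonormal columns, independence gives

$$\mathbb E\|U^\top S^\top EU\|_F^2\le r\sigma^2\|S\|_F^2,\qquad \mathbb E\|U^\top\{E^\top E-\mathbb E(E^\top E)\}U\|_F^2\lesssim mr^2\sigma^4.$$

Let $F^0=\mathrm{diag}(F^0_1,\dots,F_T^0)$, where $F_t^0$ is an orthonormal basis of the row space of $Q_t$. Take $U=I_n$ and $U=F^0$, and apply Markov's inequality. With probability at least $1-\alpha/2$,

$$\|\Delta\|\lesssim\varepsilon,\qquad\|F^{0\top}\Delta F^0\|\lesssim\varepsilon/\sqrt\nu. \tag{S.3}$$

We work on this event.

*Step 2: the subspaces.* The $t$-th diagonal block of $S^\top S/(m\nu)$ has the same range as $F_t^0$, and its non-zero eigenvalues are $\gtrsim1$. By Davis–Kahan, $\|F_t-F_t^0O_t\|\lesssim\varepsilon$ for some orthogonal $O_t$. Hence $N_t=Q_tF_t/\sqrt\nu$ satisfies $\|N_t\|,\|N_t^{-1}\|\lesssim1$, and

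$$\|Q_t-Q_tF_tF_t^\top\|_F\lesssim\varepsilon\sqrt\nu. \tag{S.4}$$

By (S.3) and $\nu\le m$, we have $\|F^\top\Delta F\|\lesssim\varepsilon/\sqrt\nu+\varepsilon^2\lesssim\varepsilon/\sqrt\nu$. With $N=\mathrm{diag}(N_1,\dots,N_T)$, it follows that

$$F^\top\Gamma F=N^\top\Theta^\top\Theta N/m+vI+O(\delta).$$

The first term has range $N^\top\mathcal C$ and non-zero eigenvalues $\gtrsim1$. Let $\Phi_N$ be the orthogonal projector onto this range. By Davis–Kahan, $\|\hat\Phi-\Phi_N\|\lesssim\delta$.

*Step 3: the linear system.* For block-diagonal $X$, put $L_N(X)=(I-\Phi_N)X\Phi_N$ and $X'=N^{-\top}XN^\top$. Because $N^\top$ maps $\mathcal C$ onto the range of $\Phi_N$,

$$(I-\Phi)X'\Phi=(I-\Phi)N^{-\top}L_N(X)N^\top\Phi.$$

Writing $\lambda_{kl}(t)=(X'_t)_{kl}$, we obtain

$$\|L_N(X)\|_F^2\ \gtrsim\ \sum_{k,l}\|(I-\Phi_k)\mathrm{diag}(\lambda_{kl})\Phi_l\|_F^2\ \gtrsim\ \gamma^2\,\mathrm{dist}(X,\mathcal E)^2.$$

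Here $\mathcal E$ is spanned by the block-diagonal matrices $\Pi_1,\dots,\Pi_K$ with blocks $\Pi_{kt}=N_t^\top e_ke_k^\top N_t^{-\top}$. The last inequality uses the definition of $\gamma$ and Assumption 3(iii).

The map $L_N$ vanishes on $\mathcal E$, and $\|\hat L-L_N\|\lesssim\delta$. So the $K$ smallest singular values of $\hat L$ are $O(\delta)$. Every unit $X\in\hat{\mathcal E}$ therefore has $\|L_N(X)\|_F\lesssim\delta$ and lies within $O(\delta/\gamma)$ of $\mathcal E$. Both spaces have dimension $K$, so their orthogonal projectors differ by $O(\delta/\gamma)$.

*Step 4: the eigenvectors.* Realize $\hat X$ as the projection onto $\hat{\mathcal E}$ of an independent standard Gaussian block-diagonal matrix $G$. Let $X=\sum_kx_k\Pi_k$ be the projection of $G$ onto $\mathcal E$. Given the data, $x$ is Gaussian, and its covariance is the inverse Gram matrix of the $\Pi_k$. The eigenvalues of this covariance are $\gtrsim1$. So with conditional probability at least $1-\alpha/2$, we have $\|G\|_F\lesssim1$ and $\min_{k\neq l}|x_k-x_l|\gtrsim1$.

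On this event, $N_t^{-\top}\hat X_tN_t^\top=\mathrm{diag}(x)+O(\delta/\gamma)$. By Gershgorin's theorem, $\hat X_t$ has exactly one eigenvalue near each $x_k$, and it is real. The order of the eigenvalues is the same in every state. Integrating the resolvent around each $x_k$ gives $\|\hat\Pi_{kt}-\Pi_{kt}\|\lesssim\delta/\gamma$ after a single relabeling.

*Step 5: the fractions.* The columns of $Q_t$ sum to one, so $F_t^\top\mathbf 1=\sqrt\nu\,N_t^\top\mathbf 1$. Therefore

$$F_t\Pi_{kt}F_t^\top\mathbf 1=\sqrt\nu\,F_tN_t^\top e_k=F_tF_t^\top Q_t^\top e_k.$$

With (S.4), this gives $\|\hat Q_t-Q_t\|_F\lesssim\sqrt\nu(\varepsilon+\delta/\gamma)$. Clipping cannot increase the error.

If the variances also depend on the sample, $\Delta$ gains a diagonal term of norm at most $\sigma^2/\nu$. This adds $O(\sigma^2/\nu)$ to both bounds in (S.3), and the rest of the argument holds with $\delta+\sigma^2/\nu$ in place of $\delta$. This proves (a).

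### D.2. The Lower Bound

We prove lower bounds of order $\min(1,\delta/\gamma)$ and $\min(1,\varepsilon)$ separately. The larger of the two gives (b). By Assumption 3(ii), the rows of $Q$ are at mutual distance $\gtrsim\sqrt n$. Relabeling therefore plays no role among matrices within a small multiple of $\sqrt n$ of $Q$.

*The term $\delta/\gamma$.* Choose $k\ne l$ and a unit vector $\lambda$ attaining $\gamma$. Put $\Lambda=\mathrm{diag}(\lambda)$ and $\bar\lambda=\Phi_k\lambda$. Since $\Phi_l\mathbf 1=\mathbf 1$ and $\Theta_l\Phi_l=\Theta_l$,

$$\|\lambda-\bar\lambda\|\le\sqrt T\gamma,\qquad\|\Theta_l\Lambda(I-\Phi_k)\|_F\le\kappa\sqrt m\,\gamma. \tag{S.5}$$

Define $(\Theta^*,Q^*)$ by (S.1), with $\eta$ below a small constant. It has the same mean as $(\Theta,Q)$, and $\ell(Q^*,Q)\gtrsim\eta$. The rank of $\Theta_k^*$ may be too large, so let $\Theta'$ be $\Theta$ with $\Theta_k$ replaced by

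$$\Theta'_k=(\Theta_k+\eta\,\Theta_l\Lambda\Phi_k)\,\mathrm{diag}(\mathbf 1+\eta\bar\lambda)^{-1}.$$

This matrix is positive, has columns of mean one, and has rank at most $d_k$. By (S.5), $\|\Theta^*-\Theta'\|_F\lesssim\eta\gamma\sqrt m$.

The singular values of $\Theta/\sqrt m$ and $Q_t/\sqrt\nu$ move by $O(\eta)$, so the ranks are unchanged. The row space of $\Theta_k'$ is $C_k$ with coordinates rescaled by $1+O(\eta)$. Such a rescaling changes each of the quantities $\gamma_{k'l'}$ by a factor $1+O(\eta)$, because it commutes with diagonal matrices and is nearly an isometry. Thus $(\Theta',Q^*)$ is $2\kappa$-regular with separation at least $\gamma/2$.

Take $\eta=c_0\min(1,\delta/\gamma)$ with $c_0$ small, and compare $(\Theta',Q^*)$ with $(\Theta,Q)$, the latter having no remainder.

- If $\zeta\ge\varepsilon/\sqrt\nu$, the remainder $R=\Theta^*-\Theta'$ is admissible. It makes the two distributions identical.
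- Otherwise take $R=0$. The Kullback–Leibler divergence is then $O(\eta^2\gamma^2m\nu/\sigma^2)=O(c_0^2)$.

In both cases the total variation distance is at most $1/3$, by Pinsker's inequality. Every test between the two parameters then errs with probability at least $1/3$ under one of them (Tsybakov, 2009). Since $\ell$ satisfies the triangle inequality, every estimator has loss at least $\ell(Q^*,Q)/2\gtrsim\eta$ with that probability.

*The term $\varepsilon$.* Keep $\Theta$ fixed and known, with $R=0$, and put $\eta=c_0\min(1,\varepsilon)$. For $\xi\in\{\pm1\}^n$, let $Q^\xi$ have columns $q_i+\eta\xi_i(e_1-e_2)$. These parameters are $2\kappa$-regular. Flipping $\xi_i$ moves the mean of sample $i$ by $O(c_0\sigma)$ and affects no other sample. For small $c_0$ and uniformly random $\xi$, any guess of $\xi_i$ is therefore wrong with probability at least $0.45$. It follows that more than $n/16$ guesses are wrong with probability at least $1/3$.

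Given an estimator, relabel it to be closest to $Q$, and guess $\xi_i$ by the sign of $\hat q_{1i}-q_{1i}$. Each wrong guess contributes at least $\eta^2$ to $\|\hat Q-Q^\xi\|_F^2$. So a loss of at most $\eta/4$ implies at most $n/16$ wrong guesses. Hence, for some $\xi$, the loss exceeds $\eta/4$ with probability at least $1/3$. ∎
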